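# A zero-variance principle for training variational quantum algorithms on trap-free landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Near the ground state of a frustration-free Hamiltonian, the energy can be measured to accuracy $\epsilon$ with $O(1/\epsilon)$ shots. Existing guarantees for *reaching* that accuracy variationally need order $1/\epsilon^2$ shots, unless the landscape has a curvature bounded away from zero. We give a shot allocation rule that closes this gap at high precision. It applies to any circuit with $d$ parameters and bounded generators whose landscape has no traps, in a quantitative sense that permits saddle points, curved valleys and arbitrary conditioning. For frustration-free costs with trap parameter polynomial in $d$, it reaches accuracy $\epsilon$ with
$$\epsilon^{-1}\exp\!\Big(O\big(\sqrt{\ln d\,\ln(1/\epsilon)}\big)\Big)$$
shots, with no further dependence on the spectral gap or the condition number. For $d^{-d/30}\le\epsilon\le d^{-81}$ we prove a black-box lower bound of the same form, so the subpolynomial factor is necessary. For frustrated costs with residual variance $v$, the factor $1/\epsilon$ becomes $(v+\epsilon)/\epsilon^2$, which is also necessary in the worst case. The classical computation is polynomial in $1/\epsilon$ if the landscape also has no bottlenecks. In contrast, on a convex frustration-free example, every allocation of shots among parameter-shift circuits needs $\Omega(1/\epsilon^2)$.

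## I. Introduction

Variational quantum algorithms (VQAs) train a parameterized circuit using measurements of a cost function. Their running time and price are set by the number of shots and the number of different circuits executed. Gu, Lowe, Dub, Coles and Arrasmith [1] addressed both costs with gCANS, a rule for dividing shots among gradient components that builds on [2, 3]. They proved that an idealized form of the rule converges geometrically on $\mu$-strongly convex landscapes.

The total number of shots in such guarantees depends on $\mu$. Harrow and Napp [4] obtain $O(1/(\mu\epsilon))$ shots under strong convexity and $O(1/\epsilon^2)$ under convexity alone. A small spectral gap or a nearly redundant parameter can make $\mu$ as small as $\epsilon$, and the two bounds then coincide. If the resulting narrow valley bends, convexity fails as well.

For many applications there is reason to expect better. In quantum compiling [5], linear systems [6] and frustration-free ground state problems, the variance of the cost estimator vanishes with the cost. Such *zero-variance* properties are basic to quantum Monte Carlo [7], and related ones have been used to design variational costs [8] and faster energy estimation [9]. Parameter-shift gradients do not inherit the property, because they are measured on circuits shifted far from the optimum. We therefore ask whether an entire training run can cost about as much as one measurement of the final energy.

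We show that it can, up to a subpolynomial factor, whenever the landscape has no traps. Our rule chooses *where* shots are taken as well as how many. It maintains a small table of measurements from which nearby costs are predicted with certified relative error, and it calls the device only when certification fails. We also show that the subpolynomial factor cannot be removed.

Section II reviews the setting and earlier methods. Section III gives the rule, and Section IV states the upper and lower bounds. Section V verifies the assumptions for several families of landscapes. The main proofs are in the appendices.

## II. Background

### A. Cost Functions

We consider
$$
f(\theta)=\langle\psi(\theta)|H|\psi(\theta)\rangle,\qquad
|\psi(\theta)\rangle=V_de^{-i\theta_dG_d}\cdots V_1e^{-i\theta_1G_1}|\psi_0\rangle. \tag{1}
$$
The $V_j$ are arbitrary unitaries, the $G_j$ are Hermitian with $\|G_j\|\le1/2$, and the Hamiltonian is normalized so that $0\preceq H\preceq1$. Pauli rotations are a special case. Vector norms are Euclidean unless marked otherwise.

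A partial derivative of $f$ of order $q$ is a sum of $2^q$ terms, each of modulus at most $2^{-q}$. Hence
$$|\partial^\alpha f|\le1\quad\text{for every multi-index }\alpha. \tag{2}$$

The optimizer has black-box access: a *shot* at $\theta$ returns an independent sample $Y\in[0,1]$ with mean $f(\theta)$. The feasible set $\mathcal X$ is either $\mathbb R^d$ or a closed axis-parallel box. We fix a lower bound $f^*\ge0$ for $f$ on $\mathcal X$, usually the minimum, and write $\Delta(\theta)=f(\theta)-f^*$.

### B. Frustration and Variance

Operator sampling [3] writes $H=\sum_ap_ah_a$, with $p$ a probability vector and $0\preceq h_a\preceq1$, and measures a random term. Since $Y\in[0,1]$, we have $\operatorname{Var}Y\le\mathbb EY$. Therefore
$$\operatorname{Var}Y\le v+\Delta(\theta) \tag{3}$$
always holds with $v=f^*$. We call $v$ the *residual variance*.

If the terms have a common null vector that the ansatz can prepare, then $v=0$. This is the frustration-free case. We may also take $v=0$ for a diagonal Hamiltonian measured in its eigenbasis, when the ansatz reaches a ground state.

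By Bernstein's inequality, $O((v+\epsilon)/\epsilon^2)$ shots measure $f$ to accuracy $\epsilon$ at a point with $\Delta\le\epsilon$. This is the benchmark for our results.

### C. Shot Adaptive and Model-Based Methods

The iCANS and gCANS rules [1, 2] distribute shots among the circuits at $\theta\pm\frac\pi2e_i$. Recent work treats adaptive directional derivatives [10], recycled variance-reduced gradients [11] and the geometry of the noisy eigensolver [12]. To our knowledge, none of these gives a rate better than $\epsilon^{-2}$ uniformly in the curvature.

The classical results closest to our setting assume gradient domination, $\|\nabla f\|\gtrsim\Delta$, or convexity after an unknown change of variables. Stochastic gradient descent then uses $O(\epsilon^{-3})$ samples, and variance reduction improves this to about $\epsilon^{-2}$ under gradient domination [13, 14]. Rates of $1/\epsilon$ are known for smooth convex losses [15], but they rely on sample *gradients* that vanish with the loss.

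Local classical models of a VQA landscape appear in [16–18], with additive error. Uniform additive error $\epsilon$ costs order $\epsilon^{-2}$ shots in general. We use relative error, much as adaptive tomography does to reach infidelity inversely proportional to the number of copies [19].

## III. Relative-Error Shot Allocation Rule

Suppose the current point $z$ has $\Delta(z)\le E\le1$. Estimate $f(z)$ to within $E/2$, and let $c$ be the estimate minus $5E/2$. The shifted cost $u=f-c$ then satisfies
$$\Delta+E\le u\le\Delta+3E\quad\text{on }\mathcal X. \tag{4}$$
We want to know $u$ within a factor $e^{\pm\gamma}$ at points of the ball $B(z,r)$. This demands high precision only where the cost, and hence the variance, is small.

Let $\mathbf m(x)\in\mathbb R^D$ list the monomials in $x=\theta-z$ of degree less than $q$, so that $D\le(d+1)^{q-1}$. Then $u(\theta)\approx\mathbf a\cdot\mathbf m(x)$ for an unknown vector $\mathbf a$ of Taylor coefficients. The rule stores a basis $\mathbf b_1,\dots,\mathbf b_D$ of $\mathbb R^D$ and estimates $y_j$ of $\mathbf a\cdot\mathbf b_j$. For a failure probability $\delta$, put
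$$
\eta=\frac{\gamma}{16D},\qquad J=\Big\lceil D\log_2\frac{16}{\eta E}\Big\rceil,\qquad
S=\Big\lceil\frac{48(v+E)}{\eta^2E^2}\ln\frac{2(J+1)}{\delta}\Big\rceil. \tag{5}
$$

> **Algorithm 1: answering a cost query.**
> The table starts with $\mathbf b_j=(\eta/4)e_j$ and $y_j=0$. On a query $\theta\in\mathcal X\cap B(z,r)$:
>
> 1. Solve $\mathbf m(\theta-z)=\sum_jt_j\mathbf b_j$, and set $\hat u=\sum_jt_jy_j$.
> 2. If $\|t\|_\infty\le4\hat u$, return $\hat u$ without using the device.
> 3. Otherwise take $S$ shots at $\theta$, and let $\bar u$ be their mean minus $c$.
> 4. For an index $j$ maximizing $|t_j|$, replace $(\mathbf b_j,y_j)$ by $(\mathbf m(\theta-z)/\bar u,\,1)$. Return $\bar u$.

The exchange in step 4 comes from the barycentric spanners of Awerbuch and Kleinberg [20]. Measuring only when a prediction cannot be certified is the principle of [21]. Dividing each stored vector by its measured cost is what makes the error relative.

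The optimizer moves from ball to ball. Its parameters $r,\zeta,\gamma,q$ are fixed in Appendix B.

> **Algorithm 2: training.**
> Set $z\leftarrow\theta_0$ and $E\leftarrow E_0$. While $E>\epsilon$:
>
> 1. Choose $c$ as above.
> 2. Repeat $\lceil3/\zeta\rceil$ times:
>    - Open a new table at $z$, and query $z$.
>    - Search $B(z,r)$ classically, obtaining all costs from Algorithm 1.
>    - Move $z$ to the queried point with the smallest answer, if that answer is at most $e^{-2\gamma}$ times the answer at $z$.
> 3. Set $E\leftarrow E/2$.
>
> Return $z$.

The classical search is either a grid search or a Metropolis walk.

## IV. Convergence Analysis

Let $2\le d\le\ell\le1/\epsilon$, and define
$$R=\exp\sqrt{\ln d\,\ln(1/\epsilon)}.$$
The optimizer knows $\mathcal X,\theta_0,E_0,v,\ell$ and $\epsilon$. It does not need to know $f^*$. We use the following assumptions.

1. The cost has the form (1), and shots are independent, unbiased and lie in $[0,1]$.
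2. On $\mathcal X$, we have $\Delta\ge0$ and the variance bound (3).
3. The starting point $\theta_0\in\mathcal X$ has $\Delta(\theta_0)\le E_0\le1$.
4. **No traps.** Let $U=\{\theta\in\mathcal X:\epsilon/4<\Delta(\theta)<2E_0\}$. From each $\theta\in U$ there is a path $\phi_s(\theta)\in\mathcal X$, $0\le s\le1/\ell$, which starts at $\theta$, is $\ell$-Lipschitz in $s$, and satisfies
$$\Delta(\phi_s(\theta))\le(1-s^2)\Delta(\theta).$$
5. **No bottlenecks.** The maps $\phi_s$ are measurable, and $\operatorname{vol}\phi_s^{-1}(A)\le\epsilon^{-1}\operatorname{vol}A$ for all measurable $A$.

The paths are unknown to the optimizer. We call $\ell$ the trap parameter. Assumption 4 asks only for a second-order decrease relative to the current excess energy, so it allows saddle points and very flat valleys. Assumption 5 is used only to bound the classical computation.

Our first theorem needs no assumption about the shape of the landscape.

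**Theorem 1 (amortized evaluation).** *Suppose Assumptions 1 and 2 and Eq. (4) hold, with $z\in\mathcal X$ and $0<E,\gamma\le1$. Suppose also that $\sqrt d\,r\le1/2$ and $(\sqrt d\,r)^q\le\eta E/4$. With probability at least $1-\delta$, Algorithm 1 answers every query in an arbitrarily long adaptive sequence within a factor $e^{\pm\gamma}$, and takes shots at no more than $J$ parameter settings.*

**Theorem 2 (shot cost of training).** *There is an absolute constant $C$ with the following property. Under Assumptions 1–4, Algorithm 2 with grid search returns a point with $\Delta\le\epsilon$, with probability at least $1-\epsilon$, using at most*
$$\ell^6R^C\,\frac{v+\epsilon}{\epsilon^2}\ \text{ shots}\qquad\text{and}\qquad \ell^2R^C\ \text{ parameter settings}.$$
*Under Assumptions 1–5, the same holds with the Metropolis search, which uses at most $\epsilon^{-C}$ classical arithmetic operations.*

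For every $\alpha>0$ we have $R^C\le d^{C^2/(4\alpha)}\epsilon^{-\alpha}$. Thus, for any fixed $\alpha$, frustration-free training takes $\operatorname{poly}(d,\ell)\,\epsilon^{-1-\alpha}$ shots. The gap, the condition number and the number of qubits do not enter, except through any effect they have on $\ell$.

**Theorem 3 (lower bounds).** *Consider black-box optimizers that return a point of $\mathcal X$ with $\Delta\le\epsilon$, with probability at least $2/3$ on every instance of the stated family.*

*(a) For $0\le v\le1/4$ and $\epsilon\le1/80$, there is a pair of instances, convex on $\mathcal X$ and satisfying Assumptions 1–5 with $d=\ell=2$, that requires $\Omega((v+\epsilon)/\epsilon^2)$ shots.*

*(b) On this pair, an optimizer that takes shots only at points $\theta\pm\frac\pi2e_i$ with $\theta\in\mathcal X$ requires $\Omega(\epsilon^{-2})$ shots, even when $v=0$.*

*(c) For $d^{-d/30}\le\epsilon\le d^{-81}$, there is a family satisfying Assumptions 1–4 with $v=f^*=0$ and $\ell=d$ that requires at least $R^{1/10}/(2000\,\epsilon)$ shots.*

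Part (b) covers iCANS, gCANS and every other allocation of parameter-shift shots, provided the iterates stay in the convex region. Part (c) and Theorem 2 together determine the worst-case cost of frustration-free, trap-free training. With $\ell=d$ and $\epsilon$ in the stated range, it is
$$\epsilon^{-1}\exp\!\Big(\Theta\big(\sqrt{\ln d\,\ln(1/\epsilon)}\big)\Big)$$
shots, up to a constant factor.

## V. Examples

### A. Convex and Gradient-Dominated Landscapes

Suppose $f$ is convex on a box $\mathcal X$, with minimizer $\theta^*$ and $f^*=f(\theta^*)$. Take $\phi_s(\theta)=\theta+s^2(\theta^*-\theta)$ and $\ell=\max\{d,\operatorname{diam}\mathcal X\}$. The speed is at most $2$, and the Jacobian is $(1-s^2)^d\ge1/2$. So Assumptions 4 and 5 hold, with no strong convexity constant.

Suppose instead that $\mathcal X=\mathbb R^d$ and
$$\|\nabla f\|\ge4\Delta/\ell\quad\text{whenever }\epsilon/8<\Delta<2E_0. \tag{6}$$
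Follow steepest descent for arc length $\ell s^2/2$, stopping early if $\Delta$ has halved. This multiplies $\Delta$ by at most $\max\{e^{-2s^2},1/2\}\le1-s^2$, so Assumption 4 holds.

### B. Locally Complete Ansatzes with Arbitrary Gap

Suppose the ansatz takes values in a subspace $W$ and is a local diffeomorphism into the projective space of $W$ at a point $\theta_c$. This is a local version of the surjectivity conditions studied in [22]. Then there are a cube $\mathcal X$ centered at $\theta_c$ and a number $\ell$, both depending only on the ansatz, with the following property. Assumptions 4 and 5 hold for *every* $H$ having a ground state $\psi(\theta^*)$ with $\theta^*$ in the concentric cube of half the size.

To see this, fix the phase of $\psi(\theta)$ so that its overlap with $\psi(\theta^*)$ is positive, and let $\chi(\theta)$ be its orthogonal component. For $\theta^*$ near $\theta_c$, the maps $\chi$ are charts on a fixed neighborhood. They and their inverses have uniformly bounded first and second derivatives. With $f^*$ the ground energy, we have $\Delta=\langle\chi|(H-f^*)|\chi\rangle$.

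The map $\phi_s=\chi^{-1}((1-s^2)\chi)$ therefore multiplies $\Delta$ by $(1-s^2)^2$. Its speed and inverse Jacobian are bounded independently of $H$. On a cube of half-width $\rho$,
$$\phi_s(\theta)=\theta+s^2(\theta^*-\theta)+O(s^2\rho^2).$$
The first two terms give a point at least $s^2\rho/2$ inside the cube. So the cube is preserved when $\rho$ is small enough. These landscapes need not be convex in $\theta$.

### C. Linear Systems

For $M|x\rangle\propto|b\rangle$ with $\|M\|\le1$ and $\|M^{-1}\|\le\kappa$, the Hamiltonian $H=M^\dagger(1-|b\rangle\langle b|)M$ has null vector $|x\rangle$ and gap at least $\kappa^{-2}$ [6]. Given a block encoding of $M$ and a preparation circuit for $|b\rangle$, the cost is the probability of a single measurement outcome. Hence $v=0$.

Trace distance $\tau$ is guaranteed by $\epsilon=\tau^2/\kappa^2$. For a fixed ansatz and solution region as in Section V B, Theorem 2 gives $(\kappa/\tau)^{2+o(1)}$ shots. The strongly convex bound with $\mu\sim\kappa^{-2}$ gives $\kappa^4/\tau^2$.

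## VI. Discussion

On trap-free landscapes, training to high precision costs as much as measuring the final energy, up to a factor polynomial in $\ell$ and subpolynomial in $1/\epsilon$. The results have three consequences for optimizer design.

i) The relevant variance is the one at low energy. The variance of the shifted circuits need not determine the shot cost.

ii) Choosing where to measure can change the exponent of $1/\epsilon$ from two to one. Redistributing parameter-shift shots cannot do this.

iii) Few shots and few circuits are compatible. For fixed $d$ and $\ell$, only $\epsilon^{-o(1)}$ parameter settings are executed.

The results also have limits. The constant $C$ is large, so the improvement is asymptotic in the precision, and we make no numerical claims. Without Assumption 5 our classical search takes time exponential in $d$. Theorem 3(c) uses general bounded generators and does not impose Assumption 5. We do not know whether the factor $R^{\Theta(1)}$ remains necessary under that assumption.

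## Appendix A: Proof of Theorem 1

By (4), $E\le u\le4$ on $\mathcal X$. By (2), every entry of $\mathbf a$ has modulus at most $4$. At each query, with $x=\theta-z$, we have
$$|u(\theta)-\mathbf a\cdot\mathbf m(x)|\le\|x\|_1^q\le\eta E/4,\qquad \|\mathbf m(x)\|\le\sum_{j\ge0}\|x\|_1^j\le2. \tag{A1}$$

Call a measurement *accurate* if $|\bar u-u|\le\eta u/4$. The single-shot variance is at most $v+u$, and $u^2/(v+u)$ increases with $u$. By Bernstein's inequality, conditionally on the past, a measurement is inaccurate with probability at most
$$2\exp\!\Big(-\frac{S\eta^2u^2}{48(v+u)}\Big)\le\frac{\delta}{J+1}.$$
We assume that none of the first $J+1$ measurements is inaccurate, and show that at most $J$ occur.

**The table stays valid.** We claim that $|\mathbf a\cdot\mathbf b_j-y_j|\le\eta$ for all $j$. This holds initially. For a new entry it follows from
$$|\mathbf a\cdot\mathbf m(x)-\bar u|\le\eta u/2\le\eta\bar u.$$
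Together with (A1), this gives, at every query,
$$|\hat u-u|\le\eta D\|t\|_\infty+\frac{\eta E}{4}\le\frac{\gamma}{16}\|t\|_\infty+\frac{\gamma}{64}u. \tag{A2}$$

**The answers are correct.** If step 2 returns, then (A2) gives $|\hat u-u|\le\gamma\hat u/4+\gamma u/64$. Hence $|\ln(\hat u/u)|\le\gamma$. An accurate measurement returned in step 4 satisfies the same bound.

**There are few exchanges.** If step 2 does not return, then $\hat u<\|t\|_\infty/4$. By (A2), $u\le\frac5{16}\|t\|_\infty+u/64$, and so
$$\bar u\le\tfrac{65}{64}u\le\tfrac12\|t\|_\infty.$$
The exchange multiplies $|\det(\mathbf b_1,\dots,\mathbf b_D)|$ by $\|t\|_\infty/\bar u\ge2$. In particular, the stored vectors remain a basis.

The determinant starts at $(\eta/4)^D$. Every stored vector has norm at most $4/E$, so by Hadamard's inequality its modulus never exceeds $(4/E)^D$. There are therefore at most $D\log_2(16/(\eta E))\le J$ exchanges. ∎

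## Appendix B: Proof of Theorem 2

### 1. Preliminaries and parameters

If $\mathcal X$ is a box, extend $f|_{\mathcal X}$ and the paths $\phi_s$ to $\mathbb R^d$ by repeated reflection in its faces. This preserves Assumptions 4 and 5. Queries, table centers and the output are folded back into $\mathcal X$. Folding does not increase distances, so Theorem 1 still answers all queries in $B(z,r)$.

We may therefore work on $\mathbb R^d$. The only regularity needed below is that $\ln u$ is $(\sqrt d/E)$-Lipschitz, which follows from (2) and (4).

For a large absolute constant $C_1$, set
$$
r=\frac1{4d^{3/2}R},\quad \beta=C_1d\ln\frac1\epsilon,\quad \zeta=\frac{r^2}{52\beta\ell^2},\quad \gamma=\frac\zeta\beta,\quad h=\frac{\gamma E}{2d},\quad s_*=\sqrt{26\zeta}.
$$
We take $C_1$ large enough that $\beta\ge8$. Then $\ell s_*\le r/4$.

Let $q$ be the least positive integer with $(2R)^{-q}\le\gamma E/64$. Then
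$$D(\sqrt d\,r)^q\le(2d^{3/2}r)^q\le\gamma E/64,$$
as Theorem 1 requires.

Note that $d\le R\le1/\epsilon$ and $\ln(1/\epsilon)=(\ln R)^2/\ln d$. In every phase $E>\epsilon$, so $\gamma E\ge\epsilon^{O(1)}$. It follows that $q-1=O(\ln R/\ln d)$, and hence
$$D,\ J\le R^{O(1)}. \tag{B1}$$

Finally, suppose $\theta\in U$ and $\Delta(\theta)\ge E/4$. By (4), $\Delta(\theta)/u(\theta)\ge1/13$. Assumption 4 then gives
$$\ln u(\phi_s(\theta))\le\ln u(\theta)-s^2/13. \tag{B2}$$

### 2. Progress and shot count

Call a search *successful* if it queries a point with $\ln u\le\ln u(z)-\zeta$. Suppose for now that all answers are correct, and that every search starting from $E/2<\Delta(z)\le E$ is successful.

The acceptance test in Algorithm 2 ensures that $u(z)$ never increases. Since $\zeta\ge4\gamma$, a successful search leads to an accepted move, which lowers $\ln u(z)$ by at least $\zeta-2\gamma\ge\zeta/2$.

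Throughout a phase, $u(z)\in[E,4E]$. Because $3/2>\ln4$, there cannot be $\lceil3/\zeta\rceil$ such moves. So each phase ends with $\Delta(z)\le E/2$, and the output has $\Delta\le\epsilon$.

The total number of tables is $O(\ln(1/\epsilon)/\zeta)=\ell^2R^{O(1)}$. Choose $\delta=\epsilon^{O(1)}$ so that all tables and all estimates used for $c$ are correct with probability at least $1-\epsilon/2$. Each estimate for $c$ needs at most $S$ shots. We abort if any table requests more than $J$ measurements.

By (5) and (B1),
$$S\le\ell^4R^{O(1)}(v+\epsilon)/\epsilon^2.$$
Multiplying by $J$ and by the number of tables gives the stated counts.

The grid search queries all points of $z+h\mathbb Z^d$ in $B(z,r)$. If $E/2<\Delta(z)\le E$, then $\phi_{s_*}(z)$ lies within $r/4$ of $z$ and lowers $\ln u$ by at least $2\zeta$, by (B2). Rounding to the grid changes $\ln u$ by at most $\gamma$. So the search is successful, which proves the first statement of the theorem.

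### 3. The Metropolis search

Random walks are known to tolerate small errors in the objective [23, 24]. We prove the hitting time bound needed here by a path argument in the style of [25].

Let
$$G(\theta)=\ln u(\theta)+\frac{4\zeta}{r}\|\theta-z\|.$$
Fix a valid table. Define $\hat G$ by replacing $u$ with $\hat u$ wherever step 2 of Algorithm 1 would return, and leaving $u$ unchanged elsewhere. Then $|\hat G-G|\le\gamma$. On $B(z,r)$, define the unnormalized density
$$\pi(\theta)=\exp\big[(G(z)-\hat G(\theta))/\gamma\big].$$

Let $Q_\theta$ be the cube of side $h$ centered at $\theta$. The walk starts uniformly in $Q_z$. At each step it stays put with probability $1/2$. Otherwise it proposes a uniform point $y\in Q_\theta$ and accepts with probability $\min\{1,\pi(y)/\pi(\theta)\}$, rejecting points outside the ball. A run has $T=\lceil2\beta/\lambda\rceil$ steps, where
$$n=\lceil\sqrt d\,r/h\rceil,\qquad \lambda=\frac{\epsilon}{32e^6n^2}.$$

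Whenever a query causes an exchange, the search restarts with the new table. It ends after one uninterrupted run, so there are at most $J+1$ runs. Until it is interrupted, a run coincides with the walk for the fixed density $\pi$. It therefore suffices to bound the failure probability of that walk.

**Lemma 1.** *Suppose $E/2<\Delta(z)\le E$. The walk visits a point with $\ln u\le\ln u(z)-\zeta$ within $T$ steps, except with probability at most $(T+2)e^3h^{-d}e^{-\beta}$.*

*Proof.* Let
$$\Omega=\{\theta\in B(z,r):\ \ln u(\theta)>\ln u(z)-\zeta,\ \ G(\theta)<G(z)+\zeta\}.$$
On $\Omega$ we have $\|\theta-z\|<r/2$ and $|\ln u-\ln u(z)|<\zeta$. The latter gives $|u-u(z)|\le E/4$, so $E/4<\Delta<2E$. Thus $\Omega\subset U$, and (B2) applies.

For $\theta\in\Omega$, the path $\phi_s(\theta)$ with $s\le s_*$ stays in $B'=B(z,3r/4)$. It ends outside $\Omega$, because $\ln u$ falls by at least $2\zeta$. Along the path,
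$$G(\phi_s(\theta))-G(\theta)\le\frac{4\zeta\ell}{r}s-\frac{s^2}{13}\le\frac{52\zeta^2\ell^2}{r^2}=\gamma.$$
Hence
$$\pi(\theta)\le e^3\pi(\phi_s(\theta)). \tag{B3}$$

Let $g\in L^2(\pi)$ vanish outside $\Omega$, and put
$$\Gamma(\theta)=h^{-d}\int_{Q_\theta}(g(\theta)-g(y))^2\,dy.$$
The points $\theta_i=\phi_{is_*/n}(\theta)$ are spaced by at most $h/4$ in the $1$-norm. Consecutive cubes therefore share at least half their volume. Averaging over a common point of the two cubes gives
$$(g(\theta_i)-g(\theta_{i+1}))^2\le4\Gamma(\theta_i)+4\Gamma(\theta_{i+1}).$$
Since $g(\theta_n)=0$, the Cauchy–Schwarz inequality yields
$$g(\theta)^2\le4n\sum_{i<n}\big[\Gamma(\theta_i)+\Gamma(\theta_{i+1})\big].$$
Integrating against $\pi$, and using (B3) and Assumption 5,
$$\int g^2\pi\le\frac{8e^3n^2}{\epsilon}\int_{B'}\Gamma\pi. \tag{B4}$$

For $\theta\in B'$, the cube $Q_\theta$ lies in $B(z,r)$, and $G$ varies on it by at most $\gamma$. So $\pi(y)\ge e^{-3}\pi(\theta)$ for $y\in Q_\theta$. The Dirichlet form of the walk therefore satisfies
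$$
\mathcal E(g)=\frac1{4h^d}\iint_{y\in Q_\theta}\min\{\pi(\theta),\pi(y)\}\,(g(\theta)-g(y))^2
\ \ge\ \frac1{4e^3}\int_{B'}\Gamma\pi\ \ge\ \lambda\int g^2\pi,
$$
where the last step is (B4). The walk is lazy and reversible. Its kernel, killed on leaving $\Omega$, thus has norm at most $1-\lambda$ on $L^2(\Omega,\pi)$.

The initial law has density at most $e^2h^{-d}$ with respect to $\pi$. By invariance of $\pi$, so does the law at every later time. The ball has volume at most one, and $\pi\le e^{\beta+1}$ on $\Omega$. The probability of remaining in $\Omega$ for $T$ steps is therefore at most
$$e^2h^{-d}\,\pi(\Omega)\,(1-\lambda)^T\le e^3h^{-d}e^{-\beta}.$$

On the set where $G\ge G(z)+\zeta$, we have $\pi\le e^{1-\beta}$. So the walk lies in that set with probability at most $e^3h^{-d}e^{-\beta}$ at each of the times $0,\dots,T$. Every other point outside $\Omega$ has $\ln u\le\ln u(z)-\zeta$. A union bound proves the lemma. ∎

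The quantities $1/h$, $T$, $D$ and the total number of runs are all at most $(C_1/\epsilon)^{O(1)}$, with exponents independent of $C_1$. By Lemma 1, the total probability of a failed search is at most
$$(C_1/\epsilon)^{O(d)}\,\epsilon^{C_1d}.$$
Since $\epsilon\le1/2$, this is at most $\epsilon/2$ when $C_1$ is a large enough absolute constant. Each query solves one $D\times D$ linear system, so the classical cost is $\epsilon^{-O(1)}$. ∎

## Appendix C: Proof of Theorem 3

In all instances below, a shot is the two-outcome measurement $\{H,1-H\}$. Its outcome is Bernoulli with mean $f(\theta)$.

For two Bernoulli means, define the squared Hellinger distance
$$\mathsf h(p,p')=\tfrac12\big(\sqrt p-\sqrt{p'}\big)^2+\tfrac12\big(\sqrt{1-p}-\sqrt{1-p'}\big)^2.$$
When $p,p'\le1/2$, this is at most $(\sqrt p-\sqrt{p'})^2$. We use the following form of a standard testing inequality.

**Lemma 2.** *Let $P$ and $P'$ be the laws of an adaptive $N$-shot optimizer on costs $f$ and $f'$. Let $\Sigma$ be the sum of $\mathsf h(f(\theta),f'(\theta))$ over its shots. For every event $A$ and every $0<\sigma<1$,*
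$$P'(A)\le P(A)+P(\Sigma>\sigma)+\sqrt{2\sigma}.$$

*Proof.* Fix the optimizer's random seed. Abort just before any shot that would make the running sum exceed $\sigma$.

From a history with remaining allowance $\sigma'$, the two laws of the continuation have affinity $\sum\sqrt{PP'}\ge1-\sigma'$. This follows by backward induction from
$$(1-\mathsf h)(1-\sigma'+\mathsf h)\ge1-\sigma'\qquad(0\le\mathsf h\le\sigma').$$
The two aborted experiments are therefore within total variation distance $\sqrt{2\sigma}$. Apply this to the event that the optimizer aborts or $A$ occurs, and average over the seed. ∎

### 1. Parts (a) and (b)

Use two qubits, with $|\psi_0\rangle=|0\rangle|+\rangle$, $G_1=\sigma_y\otimes1/2$ and $G_2=\sigma_y\otimes\sigma_z/2$. Let $|\chi_\pm\rangle=e^{\mp i\sigma_y/4}|1\rangle$ and
$$H_\pm=v+\tfrac12|1\rangle\langle1|\otimes|0\rangle\langle0|+40\epsilon\,|\chi_\pm\rangle\langle\chi_\pm|\otimes|1\rangle\langle1|.$$
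Then
$$f_\pm(\theta)=v+\frac14\sin^2\frac{\theta_1+\theta_2}{2}+20\epsilon\sin^2\frac{\theta_1-\theta_2\mp\frac12}{2}.$$

Both costs are convex on $\mathcal X=[-\frac12,\frac12]^2$ and have minimum $v$ there. By Section V A, Assumptions 1–5 hold with $\theta_0=0$, $E_0=1$ and $\ell=2$. Since $20\sin^2(1/4)>1$, no point of $\mathcal X$ is $\epsilon$-optimal for both.

If every shot has $\mathsf h\le\mathsf h_0$, Lemma 2 therefore forces $\sqrt{2N\mathsf h_0}\ge1/3$.

Everywhere we have $v\le f_\pm\le3/4$ and $|f_+-f_-|\le20\epsilon$. Hence
$$\mathsf h=O\big(\min\{\epsilon,\epsilon^2/v\}\big)=O\big(\epsilon^2/(v+\epsilon)\big),$$
which proves (a).

At a parameter-shifted point, $|\theta_1+\theta_2|$ lies within $1$ of $\pi/2$. So $f_\pm\ge1/60$ and $\mathsf h=O(\epsilon^2)$, which proves (b). ∎

### 2. Part (c)

The construction confines the low-energy region to a very small sphere. A hidden direction can be found either from a high-degree spike, as in polynomial bandit lower bounds [26], or from a weak slope that removes all traps. We choose the degree so that both routes are expensive.

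**The instances.** Write $\epsilon=d^{-a}$, so that $81\le a\le d/30$ and $R=d^{\sqrt a}$. In particular $d\ge2430$. Let $k$ be the largest odd integer with $9k^2\le a$. Then
$$k\ge3,\qquad \sqrt a/5\le k\le\sqrt d/16.$$
Put $\rho=d^{-k}$, $E=4\epsilon$ and $x_i=\sin(\theta_i/2k)$. For a hidden vector $w\in\{\pm d^{-1/2}\}^d$, define
$$t=\frac{2\,w\cdot x}{\rho},\qquad p(t)=(1-\rho)t^k+\rho t,$$
$$A_1=\frac{\|x\|^2-\rho^2}{4d},\qquad A_2=\sqrt E\,(1-p(t)),\qquad f_w=A_1^2+A_2^2.$$
We take $\mathcal X=\mathbb R^d$ and $f^*=v=0$.

**Realization by a circuit.** Expand $A_1+iA_2=\sum_\omega c_\omega e^{-i\omega\cdot\theta}$. The degree in $x$ is at most $k$, so all frequencies satisfy $|\omega_i|\le1/2$.

The sum of the moduli of the Fourier coefficients is a submultiplicative norm. It is at most $1/3$ for $A_1$, and at most $2\sqrt d/\rho\le d^{k+1}$ for $t$. For $A_2$ it is therefore at most
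$$B=2\sqrt E\,d^{k^2+k}\le1/3.$$
Thus $\sum|c_\omega|\le2/3$. Also $|A_2|\le B$ and $f_w\le1/2$ everywhere.

Take basis states $|\omega\rangle$ with $G_i|\omega\rangle=\omega_i|\omega\rangle$, and all $V_i=1$. Define
$$|\psi_0\rangle=\sum_\omega\sqrt{|c_\omega|}\,|\omega\rangle,\qquad |\chi\rangle=\sum_\omega\sqrt{|c_\omega|}\,e^{-i\arg c_\omega}|\omega\rangle.$$
Normalize these vectors by adding components on two different extra basis states, on which the generators vanish. With $H=|\chi\rangle\langle\chi|$, the cost (1) equals $|A_1+iA_2|^2=f_w$.

**There are no traps.** Start at a point with $x=\rho e_1$. There $|p(t)|\le|t|=2/\sqrt d$, so $f_w\le E_0:=9E/8$ for every $w$.

Suppose $f_w<2E_0$. Then $|A_1|<\frac32\sqrt E$, which gives $0.94\rho\le\|x\|\le1.05\rho$. Also $|1-p(t)|<3/2$, which gives $-1<t<1.4$. The unit vectors $\hat x=x/\|x\|$ and $w$ therefore satisfy $|\hat x\cdot w|\le3/4$. The gradient is
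$$\nabla_xf_w=\frac{\|x\|}{d}A_1\,\hat x-\frac{4\sqrt E\,p'(t)}{\rho}A_2\,w.$$
We have $\|x\|/d\ge4\sqrt E$, and $p'\ge\rho$ because $k$ is odd. Hence
$$\|\nabla_xf_w\|^2\ge\tfrac14\cdot16E\,(A_1^2+A_2^2)\ge f_w^2.$$
In this region $|dx_i/d\theta_i|\ge1/(4k)$, so
$$\|\nabla_\theta f_w\|\ge f_w/(4k)\ge4f_w/d.$$
This is (6) with $\ell=d$, so Assumption 4 holds.

**Each shot reveals little.** Compare $f_w$ with the cost $f_\varnothing=A_1^2+E$, which does not depend on $w$. Let $w$ be uniformly random and fix $\theta$.

If $\|x\|\le2\rho$, the triangle inequality in $\mathbb R^2$ gives
$$\mathsf h\le(A_2-\sqrt E)^2=E\,p(t)^2.$$
Here $t$ is a Rademacher sum of variance at most $16/d$. Khintchine's inequality gives $\mathbb E_wt^{2k}\le(2k-1)!!\,(16/d)^k\le(16k/d)^k$. By convexity of the square,
$$\mathbb E_w\,p(t)^2\le(16k/d)^k+\rho\le2d^{-k/2}.$$

If $\|x\|>2\rho$, then $A_1\ge3\rho^2/(4d)$ and $|f_w-f_\varnothing|\le B^2$. Hence
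$$\mathsf h\le\frac{B^4}{4A_1^2}\le256\,\epsilon\,d^{\,4k^2+8k+2-a}\le\epsilon\,d^{-k/2},$$
using $a\ge9k^2$, $k\ge3$ and $d\ge256$.

In both cases,
$$\mathbb E_w\,\mathsf h\big(f_\varnothing(\theta),f_w(\theta)\big)\le8\epsilon\,d^{-k/2}. \tag{C1}$$

**Conclusion.** A point with $f_w\le\epsilon$ has $\|x\|\le2\rho$ and $p(t)\ge1/2$. The latter implies $t\ge1/2$, that is, $w\cdot x\ge\rho/4$. Under $f_\varnothing$ the optimizer's output is independent of $w$. By Hoeffding's inequality, it satisfies both conditions with probability at most $e^{-d/128}$.

Apply Lemma 2 with $f=f_\varnothing$, $f'=f_w$ and $\sigma=1/50$. Average over $w$, using Markov's inequality and (C1). The average success probability of an $N$-shot optimizer is at most
$$e^{-d/128}+400\,N\epsilon\,d^{-k/2}+\tfrac15.$$
This is less than $2/3$ whenever $N\le d^{k/2}/(2000\,\epsilon)$. Since $d^{k/2}\ge d^{\sqrt a/10}=R^{1/10}$, part (c) follows. ∎
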